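# A NECESSARY AND SUFFICIENT CONDITION ON THE KNOTS FOR SPLINE PROJECTION KERNELS TO APPROACH THE SINC KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernel $K(x,y)$ of the $L_2$ projection onto splines of order $d$ on an interval, with arbitrary knots, is compared with a sinc kernel whose bandwidth at $x$ is set by $K(x,x)$. Their relative mean square distance tends to zero if and only if $d\to\infty$ and, for all but a vanishing fraction of the B-splines, the ratio of consecutive support lengths tends to one. For $d\to\infty$ the same condition is equivalent to local flatness of $K(x,x)$ at most degrees of freedom, and to asymptotic normality of most B-splines. It holds for any number of random knots from any fixed density, and it can fail for geometric knots. The proof uses an inequality between variance and bias which is valid for all orders and all knots.

AMS 2020 subject classification, 62G07, 41A15

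Key words and phrases: Density estimation, equivalent kernel, sinc kernel, variable knots.

## 1. Introduction

This paper determines the knot sequences for which a spline projection behaves in mean square like a variable bandwidth Fourier integral. Take knots

$$\xi_{1-d}=\dots=\xi_0=0<\xi_1\le\dots\le\xi_m<1=\xi_{m+1}=\dots=\xi_{m+d},$$

none repeated more than $d$ times. The B-splines $N_{1-d},\dots,N_m$ of order $d$ span a space $S$ of dimension $\nu=m+d$. Let $K(x,y)$ be the kernel of the orthogonal projection $P$ onto $S$. A sample $X_1,\dots,X_n$ from a density $f$ gives the estimator

$$\hat f_p(x)=\frac1n\sum_{i=1}^nK(x,X_i).\tag{1.1}$$

We call $\rho(x)=K(x,x)=\int K^2(x,y)dy$ the variance function. Since $\int\rho=\nu$, it is also the density of the degrees of freedom. The sinc kernel with the same diagonal is

$$D(x,y)=\frac{\sin\{\pi\rho(x)(x-y)\}}{\pi(x-y)}.\tag{1.2}$$

Let $\Delta_i=\xi_{i+d}-\xi_i$ be the length of the support of $N_i$, and put

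$$\mathcal E=\frac1\nu\int_0^1\!\!\int_0^1(K-D)^2\,dx\,dy,\qquad V=\frac1\nu\sum_{i=1-d}^{m-1}\min\Big(1,\Big|\log\frac{\Delta_{i+1}}{\Delta_i}\Big|\Big).\tag{1.3}$$

As $\iint K^2=\nu$, the number $\mathcal E$ is a relative error. Our main result is that

$$\mathcal E\to0\quad\text{if and only if}\quad d\to\infty\ \text{ and }\ V\to0.\tag{1.4}$$

No relation between $m$ and $d$ is assumed, and the knots need have no limiting distribution. The statement concerns an average over $x$. It gives neither a rate nor convergence at a prescribed point.

The question comes from two papers. Silverman (1984) showed that the smoothing spline is approximately a kernel estimator with a fixed shape and a variable bandwidth. Huang and Studden (1990) computed $K$ for equally spaced knots and $d\le4$, and found that its shape and its diagonal change with the position of $x$ between knots. For variable knots they proposed rescaling the equally spaced kernel locally. This leaves open when the true projection has a single shape.

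For fixed order, Schwarz and Krivobokova (2016) give equivalent kernels for equally spaced knots. With arbitrary knots, Shadrin (2001) and Passenbrunner and Shadrin (2014) bound the size of $K$ with constants depending on $d$. For $d\to\infty$ the sinc limit is known for equally spaced knots on the line (Unser, Aldroubi and Eden, 1992). Lyubarskii and Madych (1994) treat interpolation at a fixed irregular sequence whose exponentials form a Riesz basis. When $m=0$, $K$ is the Legendre kernel, whose sine limit is classical. Lubinsky (2012) proved such a limit in measure for general orthogonal polynomials, and (1.4) is a result of that type for splines, with a converse.

Section 2 lists properties of the kernel for arbitrary knots. Section 3 contains the limit theorems. Section 4 compares (1.1) with the Fourier integral estimator, and Section 5 treats particular knots. All proofs are collected in the appendix.

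## 2. The kernel for arbitrary knots

Splines, $K$ and $\rho$ are extended by zero outside $[0,1]$. We write $K_x=K(x,\cdot)$, and $\|\cdot\|$ is the $L_2$ norm. Knots are counted with multiplicity, including those at $0$ and $1$. The letters $c,C$ denote positive constants which do not depend on the order or the knots. Everything transfers to other intervals by a change of scale.

For $x\in(0,1)$ not a knot and $0\le j\le d-1$, put

$$A_j(x)=\|\partial_x^jK_x\|^2,\qquad B_j(x)=\min_{s\in S}\int_0^1\Big\{\frac{(t-x)_+^j}{j!}-s(t)\Big\}^2dt .$$

The first quantity governs the variance of $\hat f_p^{(j)}(x)$. The second is the integrated squared bias caused by a unit jump of $f^{(j)}$ at $x$.

**Property 1.** For all orders, all knots, and all such $x$ and $j$,

$$A_j(x)B_j(x)\le\tfrac14.\tag{2.1}$$

Equality holds for the histogram ($d=1$) at the middle of a bin. What matters below is that the bound does not grow with $j$. This will prevent $P$ from passing a high frequency while it rejects a lower one.

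**Property 2.** If the interior knots are simple, $\rho$ is a sum of $\nu$ log-concave probability densities.

**Property 3.** Let $\theta<1$. If $x$ is not a knot and $(x-\ell,x+\ell)$ contains at most $\theta d$ knots, then $\rho(x)\le C(\theta)d/\ell$.

The next property measures the failure of translation invariance at a scale $h$. For real $\phi,\psi\in C_c^\infty(\mathbb R)$ put $\phi_u(t)=h^{-1/2}\phi((t-u)/h)$, define $\psi_u$ likewise, and let

$$W(u)=h\frac{d}{du}\langle P\phi_u,\psi_u\rangle.\tag{2.2}$$

**Property 4.** Let $d\ge4$ and $\delta>0$. If at most $d/2$ knots satisfy $|\xi_i-x_0|<\delta dh$, then

$$\frac1h\int_{|u-x_0|\le dh/\delta}W^2(u)\,du\le C(\delta,\phi,\psi).$$

The range of integration contains about $2d/\delta$ intervals of length $h$. Thus $W$ can be appreciable on only boundedly many of them.

For an interval $J=[a,b]\subset[0,1]$, let $t_1,t_2,\dots$ be the distances from $a$ to the knots in $(a,b)$, together with $b-a$ repeated $d$ times. A smoothed count of those of size about $Y$ is

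$$\Lambda_J(Y)=\sum_i\min(t_i/Y,\;Y/t_i).\tag{2.3}$$

**Property 5.** There is an absolute constant $\epsilon_0>0$ with the following property. Let $d\ge16$, $h=Y/d$ and $\Lambda_J(Y)/\epsilon_0\le u\le\sqrt d$. If $x=a+uh<b$ is not a knot, then

$$h\rho(x)\le C\Big(1+\frac1u\Big)\Big\{\Big(\frac{\Lambda_J(Y)}u\Big)^{1/3}+e^{-cd}\Big\}.$$

## 3. Asymptotics

Limits are taken along an arbitrary sequence of orders and knot sequences.

**Theorem 1.** $\mathcal E\to0$ if and only if $d\to\infty$ and $V\to0$.

**Theorem 2.** Suppose $d\to\infty$. Each of the following is equivalent to $V\to0$.

(a) Let $X$ have density $\rho/\nu$, and let $U$ be independent of $X$ and uniform on $[-L,L]$. For every fixed $L$,

$$\rho\big(X+U/\rho(X)\big)\big/\rho(X)\to1\quad\text{in probability}.$$

(b) Standardize the distribution with density proportional to $N_i$, and let $\kappa_i$ be its Kolmogorov distance from the standard normal. Then $\nu^{-1}\sum_i\kappa_i\to0$.

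By (a), the diagonal alone decides whether a kernel of high order has the sinc shape. Normal limits of B-splines were studied by Curry and Schoenberg (1966). By (b), the normal limit for the basis and the sinc limit for the projection hold, on average, for exactly the same knots.

## 4. Comparison with the Fourier integral estimator

A variable bandwidth form of the Fourier integral estimator (Davis, 1975) is

$$\hat f_F(x)=\frac1n\sum_{i=1}^nD(x,X_i).$$

For regression with a design density $w$, let $K^w$ be the reproducing kernel of $S$ in $L_2(w\,dx)$.

**Theorem 3.** Suppose $d\to\infty$.

(a) Let $f$ be a fixed density on $[0,1]$, bounded away from $0$ and $\infty$. Whatever the sample sizes,

$$\frac{\int_0^1\operatorname{Var}\{\hat f_p(x)-\hat f_F(x)\}\,dx}{\int_0^1\operatorname{Var}\hat f_p(x)\,dx}\to0\quad\text{if and only if}\quad V\to0.$$

(b) If $V\to0$ and $w$ is fixed, continuous and positive on $[0,1]$, then

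$$\int_0^1\!\!\int_0^1\{K^w(x,y)-D(x,y)/w(x)\}^2dx\,dy=o(\nu).$$

The bandwidth in (b) depends only on the order and the knots. For the smoothing spline it varies as $w^{-1/4}$.

## 5. Variable knots

**Theorem 4.** Suppose $d\to\infty$.

(a) Let $H=\max\{\Delta_i/\Delta_k:|i-k|\le d\}$. Then $V\le C(1+\log H)/d$. Hence $\mathcal E\to0$ if $H=e^{o(d)}$.

(b) If the interior knots are the ordered values of a random sample, of any size $m$, from a fixed density on $[0,1]$, then $\mathcal E\to0$ in probability.

(c) For geometric knots $\xi_i=q^{i-m-1}$, $1\le i\le m$, where $q>1$ may vary, $\mathcal E\to0$ if and only if

$$\frac m{m+d}\min(1,\log q)\to0.$$

Part (a) covers all simple knots for which the ratio of the longest to the shortest knot interval is $e^{o(d)}$, however they are arranged. Part (c) with $m=d$ and fixed $q$ shows that $e^{o(d)}$ cannot be replaced by $e^{cd}$ for any $c>0$.

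## Appendix

When multiple interior knots are separated slightly, the B-splines converge in $L_2$, and with their derivatives away from the knots. All quantities in Property 1 and Theorems 1 and 2 are continuous under this operation. In proving these three statements we therefore take the interior knots to be simple.

**Proof of Property 1:** We count zeros of an auxiliary spline of order $2d$, a method used for related problems by de Boor and Schoenberg (1976). Put $v(t)=(t-x)_+^j/j!$ on $[0,1]$, $k=\partial_x^jK_x$, and $p=\langle v,k\rangle=(Pv)^{(j)}(x)$. Write $A,B$ for $A_j(x),B_j(x)$, and suppose $AB>1/4$. Since $p(1-p)\le1/4$, there is $\alpha>0$ with

$$\alpha B>p,\qquad A>\alpha(1-p).$$

Let $g=\alpha(v-Pv)-k$ and

$$\sigma(y)=\int_0^1g(t)\frac{(t-y)_+^{d-1}}{(d-1)!}dt+\frac{(x-y)_+^{d-1-j}}{(d-1-j)!}.$$

Since $\langle g,s\rangle+s^{(j)}(x)=0$ for $s\in S$, the function $\sigma$ vanishes at the knots and outside $(0,1)$. It has zeros of order $d$ at $0$ and $1$. Away from $x$ we have $\sigma^{(d)}=(-1)^dg$. Thus $\sigma$ is piecewise polynomial of degree less than $2d$, and is $C^{2d-2}$ at the interior knots.

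Only two derivatives of $\sigma$ jump at $x$. Up to a common sign, the one-sided values of $\sigma^{(d-1-j)}$ are $\alpha B-p$ and $\alpha B-p+1$. Those of $\sigma^{(d+j)}$ are $A-\alpha(1-p)$ and $A+\alpha p$. Neither jump changes the sign. Such a jump can be removed by multiplying the function on one side by a positive constant, so Rolle's theorem still applies across it.

Let $[a,b]$ be the largest interval containing $x$ in which $\sigma$ does not vanish on any subinterval. Then $\sigma$ has zeros of order at least $d$ at $a$ and $b$. Let $r$ be the number of knots in $(a,b)$.

Call zeros separated if the function is not identically zero between any two of them. The function $\sigma$ has $r+2$ separated zeros in $[a,b]$. By Rolle's theorem and the end conditions, $\sigma^{(d-1)}$ has $r+d+1$. Hence $\sigma^{(d)}$ has at least $r+d$ sign changes, and $\sigma^{(2d-1)}$ has at least $r+1$. But the step function $\sigma^{(2d-1)}$ can change sign only at the $r$ knots. This is a contradiction.

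**Proof of Property 2:** Let $Z_k$ be the collocation determinant of a basis for the splines of order $k$, at points $0<x_1<\dots<x_{m+k}<1$. For $k=1$ it is the indicator of a box. For order $k+1$ use the basis consisting of $1$ and the integrals of the previous basis. Subtracting consecutive rows gives

$$Z_{k+1}(x)=\int_{x_i<y_i<x_{i+1}}Z_k(y)\,dy.$$

(See Olshanski, 2013, for the connection between spline determinants and interlacing polytopes.) Marginals of log-concave functions are log-concave (Prékopa, 1973). Therefore $Z_d$ is nonnegative and log-concave, and so are the $\nu$ one-dimensional marginals of the probability density proportional to $Z_d^2$. Expanding the determinant in an orthonormal basis $s_i$ shows that these marginals add to $\sum s_i^2=\rho$.

**A transform used for Properties 3–5:** For $g\in L_2(\mathbb R)$ let $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$. Write $y=\operatorname{Im}z$. For $\pm y>0$ put

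$$F_g(z)=\int\frac{g(t)\,dt}{(t-z)^{d+1}}=\frac{(\pm i)^{d+1}}{d!}\int_0^\infty\omega^d\hat g(\pm\omega)e^{\pm i\omega z}d\omega.\tag{A.1}$$

This is the usual analytic wavelet transform. Plancherel's theorem on horizontal lines shows that $g\mapsto F_g$ is an isometry into

$$\mathcal H=L_2\big(\mathbb C,\;c_d^{-1}|y|^{2d-1}dA\big),\qquad c_d=\frac{4\pi^2(2d-1)!}{4^d\,d!^2}.$$

The density $dN_i/\Delta_i$ is the Peano kernel of a divided difference, so its transform is $\prod_{k=i}^{i+d}(\xi_k-z)^{-1}$ (Curry and Schoenberg, 1966). Comparing dimensions,

$$\{F_s:s\in S\}=\Big\{p(z)\Big/\prod_k(z-\xi_k):\deg p<\nu\Big\},\tag{A.2}$$

where complex coefficients are allowed. If $x$ is not a knot, then

$$s(x)=\frac{(-1)^dd}{2\pi i}\int_{x-i\infty}^{x+i\infty}(z-x)^{d-1}F_s(z)\,dz.\tag{A.3}$$

Indeed, for a B-spline the residues to the right of $x$ give its defining divided difference.

Suppose $\|s\|=1$ and, after a change of scale, $(-1,1)$ contains at most $\theta d$ knots. Let $Q_0$ be the monic polynomial with these zeros. Schwarz's inequality gives $|F_s|\le2|y|^{-d-1/2}$. The function $\log|F_sQ_0|$ is subharmonic in the unit disc. Averaging it over discs of radius $1/2$ gives $|F_sQ_0|\le C^d$ for $|z|\le1/2$. Hence

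$$|F_s(z)|\le C^d|y|^{-\theta d},\qquad|z|\le1/2.\tag{A.4}$$

**Proof of Property 3:** Scale so that $x=0$ and $\ell=1$, and let $\|s\|=1$. By (A.4), the part $|y|<\eta$ of (A.3) is at most $C(\theta)$ for a suitable $\eta=\eta(\theta)$.

By (A.1) the remaining part equals $(2\pi)^{-1}\int\hat s(\omega)\Pr(\Gamma_d>\eta|\omega|)d\omega$, where $\Gamma_d$ is a gamma variable with shape $d$. By Schwarz's inequality this is at most $(d/\pi\eta)^{1/2}$. Finally, $\rho(0)=\sup_{\|s\|=1}|s(0)|^2$.

**Proof of Property 4:** The idea of the first step is that of Berger and Shaw (1973). Take $h=1$, and regard $P$ as the orthogonal projection of $\mathcal H$ onto the space (A.2). Let $M$ be multiplication by $1/(z-x_0)$, and $\bar M$ multiplication by its conjugate. Using (A.4) with $\theta=1/2$ on a small disc about $x_0$, and the trivial bound outside it, we get

$$\|MF_s\|\le\frac C{\delta d}\|s\|,\qquad s\in S.$$

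By (A.2), $M$ maps the functions with $p(x_0)=0$ back into the space. So $(I-P)MP$ has rank at most one. In Hilbert–Schmidt norm,

$$\|(I-P)\bar MP\|_{HS}^2=\|MP\|_{HS}^2-\|PMP\|_{HS}^2=\|(I-P)MP\|_{HS}^2.$$

Thus $R=(\bar MP)^*-MP$ satisfies $\|R\|_{HS}\le C/(\delta d)$.

Integration by parts gives

$$e_u:=(z-x_0)F_{\phi_u'}=F_{v_u},\qquad v_u=(t-x_0)\phi_u'-d\phi_u.$$

Put $f_u=(\bar z-x_0)F_{\psi_u'}$. The same identity gives $\|f_u\|\le Cd$ for $|u-x_0|\le d/\delta$. It also gives

$$\langle F_g,f_u\rangle=\langle g,(t-x_0)\psi_u'+d\psi_u\rangle,$$

first for derivatives $g$ of test functions and then for all $g\in L_2$. Therefore

$$\begin{aligned}\langle Re_u,f_u\rangle&=\langle P\phi_u',(t-x_0)\psi_u'+d\psi_u\rangle-\langle Pv_u,\psi_u'\rangle\\&=-d\,W(u)+\langle P\phi_u',(t-u)\psi_u'\rangle-\langle P[(t-u)\phi_u'],\psi_u'\rangle.\end{aligned}$$

The last two terms are bounded, so $|W(u)|\le C\|Re_u\|+C/d$.

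In the stated range, $v_u$ is bounded by $Cd$ and is supported within a bounded distance of $u$. Hence $\int|\langle g,v_u\rangle|^2du\le Cd^2\|g\|^2$ for all $g$. It follows that $\int\|Re_u\|^2du\le Cd^2\|R\|_{HS}^2\le C$, which proves the property.

**Proof of Property 5:** Take $a=0$ and $Y=1$, so that $x=u/d\le1/4$, and write $\Lambda=\Lambda_J(1)$. Restricting the splines to $J$ can only increase $\rho(x)$. Let $s$ be such a restriction, with $\|s\|=1$.

Put $G(p)=z^{d+1}F_s(z)$ with $p=1/z$. By (A.2), $G$ is rational, vanishes at infinity, and has poles only at $\lambda_i=1/t_i$. By (A.1), $|y^dF_s(iy)|=|y^{-1}E\hat s(\Gamma_{d+1}/y)|$. Jensen's inequality and $E\Gamma_{d+1}^{-1}=1/d$ then give

$$\int|G(i\tau)|^2d\tau\le2\pi/d.\tag{A.5}$$

Let $b_i=(p+\lambda_i)/(p-\lambda_i)$ and $B=\prod b_i$. Expand $G$ in the Takenaka–Malmquist orthonormal basis $(\lambda_k/\pi)^{1/2}(p-\lambda_k)^{-1}\prod_{i<k}b_i$. Since $|b_i|^2=1+4\lambda_i\operatorname{Re}p/|p-\lambda_i|^2$, the sum of the squared moduli of the basis telescopes. Thus

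$$|G(p)|^2\le\frac{|B(p)|^2-1}{2d\operatorname{Re}p}.\tag{A.6}$$

By (A.3),

$$|s(x)|=\frac d{2\pi}\Big|\oint(1-xp)^{d-1}G(p)\,dp\Big|,$$

where the contour encloses the poles in $(0,1/x)$. Put $\omega=(\Lambda/u)^{1/3}\le\epsilon_0^{1/3}$. We use a contour symmetric about the real axis, whose upper half has three segments.

i) Go from $0$ to $i\omega$. Here $|1-xp|^d\le e^{dx^2/2}\le2$. By (A.5) the contribution is at most $C(d\omega)^{1/2}$.

ii) Follow $p=i\omega+r(1+i)$ until $\operatorname{Re}p+\operatorname{Im}p=1/x$. Here $|1-xp|^2\le1-xr/2+x^2$, so $|1-xp|^{d-1}\le Ce^{-ur/8}$. Also $|p-\lambda_i|^2\ge\max(\omega,\lambda_i)^2/2$, so

$$\log|B|^2\le8r\Lambda/\omega^2=8u\omega r.$$

By (A.6), $|G|^2\le(4u\omega/d)e^{8u\omega r}$. For small $\epsilon_0$ the contribution is at most $C(d\omega/u)^{1/2}$.

iii) Go straight to $1/x$. With $r=x\operatorname{Im}p$ we have $|1-xp|=\sqrt2\,r\le0.9$ and $\operatorname{Re}p\ge3/(8x)$. The numbers $\mu_i=\min(\lambda_i/|p|,|p|/\lambda_i)$ have sum at most $\Lambda/x\le\epsilon_0d$. If $\mu_i\le1/2$ then $|b_i|^2\le1+16\mu_i$, and otherwise $|b_i|\le3/r$. Hence $|B|\le e^{8\epsilon_0d}(3/r)^{2\epsilon_0d}$. For small $\epsilon_0$ the contribution is at most $Cde^{-cd}u^{-1/2}$.

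Adding and squaring gives the result.

The following local statement is the main step toward Theorem 1.

**Lemma.** Consider spline spaces on intervals $[a_k,b_k]$, with simple interior knots and orders tending to infinity. Fix $\delta>0$ and a countable set $\mathcal F\subset C_c^\infty(\mathbb R)$ which is dense in $H^1(\mathbb R)$. Suppose that

1. the set $E_k=\{x\in[0,1]:1/2<\rho_k(x)\le1\}$ has measure greater than $\delta$;
2. with $h=1$, $\int_0^1W_k^2\to0$ for all $\phi,\psi\in\mathcal F$.

Then there are a subsequence and $\lambda>0$ such that, for almost every real $x$, $\rho_k(x)\to\lambda$ and

$$K_k(x,\cdot)\to\frac{\sin\{\pi\lambda(x-\cdot)\}}{\pi(x-\cdot)}\quad\text{in }L_2(\mathbb R).$$

**Proof of the Lemma:** Pass to a subsequence for which $P_k\to Q$ weakly and $(a_k,b_k)$ tends to an open interval $I_\infty$. By condition 2, $\langle Q\phi',\psi\rangle+\langle Q\phi,\psi'\rangle=0$ on $\mathcal F$, and hence on $H^1$. So $Q$ commutes with translations. It is therefore a Fourier multiplier, with an even symbol $0\le q\le1$.

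The symbol is not identically one. Otherwise $P_k\to I$ strongly. Take $r$ orthonormal exponentials $e_i$ on $[0,1]$. Bessel's inequality gives $\rho_k\ge\sum|P_ke_i|^2$, and so $1\ge\int_{E_k}\rho_k\ge r\delta-o(1)$. This is false for large $r$.

We next show that $q$ is the indicator of an interval. We may assume $q\not\equiv0$. Then $I_\infty=\mathbb R$, since otherwise $Q$ annihilates the functions on a half line. Fix $j$ and put

$$g_k(x)=(I-P_k)(\cdot-x)_+^j/j!\in L_2(a_k,b_k),\qquad\beta_k(x)=\|g_k(x)\|=B_j(x)^{1/2}.$$

For a test function $\phi$ and large $k$, Taylor's formula gives

$$\|(I-P_k)\phi\|\le\int|\phi^{(j+1)}|\,\beta_k.\tag{A.7}$$

Suppose $q<1$ on a subset of $(-\Omega,\Omega)$ of positive measure. Choose a Schwartz function $\phi$ with spectrum in $[-\Omega,\Omega]$ and $\langle(I-Q)\phi,\phi\rangle>0$. Bernstein's inequality gives $\int|\phi^{(j+1)}|\le C\Omega^{j+1}$. Cut $\phi$ off smoothly, sufficiently far out depending on $j$, and apply (A.7). We obtain a compact interval $T$ with

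$$\max_T\beta_k\ge c\,\Omega^{-j-1}$$

for large $k$, where $c$ does not depend on $j$.

The $j$-th derivative of $g_k$ is Hölder continuous with exponent $1/2$ and constant one. So on $T$, $g_k$ is a polynomial of degree at most $j$ plus a uniformly bounded and equicontinuous remainder. Consequently the functions $\beta_k/(1+\max_T\beta_k)$ are equicontinuous. Along a subsequence there is therefore a fixed interval $T_0$ on which $\beta_k\ge c\,\Omega^{-j-1}/2$.

By Property 1, $A_j\le C\Omega^{2j+2}$ on $T_0$. For a smooth probability density $\chi$ supported in $T_0$ this gives $\|P_k\chi^{(j)}\|^2\le C\Omega^{2j+2}$. Let $k\to\infty$ and then let $\chi$ tend to a point mass. By Fatou's lemma,

$$\int q(\omega)\omega^{2j}d\omega\le C\Omega^{2j+2},$$

with $C$ independent of $j$. Hence $q=0$ almost everywhere outside $[-\Omega,\Omega]$. Taking the infimum of the admissible $\Omega$ shows that $q$ is the indicator of $[-\pi\lambda,\pi\lambda]$ for some finite $\lambda$. We include the case $q\equiv0$ as $\lambda=0$. Since $Q$ is now a projection, $P_k\to Q$ strongly.

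Finally take $j=1$. Suppose that, along one subsequence, $\beta_k\to0$ at three sequences of points with distinct limits in $I_\infty$. A combination of the three truncated linear functions is a hat function, and the limiting hat would be fixed by $Q$. This is impossible, because a hat is not band limited. After at most two further extractions, $\beta_k$ is therefore locally bounded below on $I_\infty$, apart from at most two points.

Near each remaining point, $A_1$ is bounded by Property 1, so the maps $x\mapsto K_k(x,\cdot)\in L_2$ are uniformly Lipschitz. Thus $K_k(x,\cdot)$ is approximated, uniformly in $k$, by $P_k\chi$ with $\chi$ a narrow density about $x$. Strong convergence of $P_k$ gives the asserted limits on $I_\infty$. Condition 1 now forces $\lambda>0$, and so $I_\infty=\mathbb R$.

**Proof of sufficiency in Theorem 1 and Theorem 2(a):** Assume $d\to\infty$ and $V\to0$. Call $\int_E\rho$ the mass of a set $E$. Since $\|K_x-D(x,\cdot)\|^2\le4\rho(x)$, a set of values of $x$ contributes at most four times its mass to $\nu\mathcal E$.

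*Step 1. A partition.* Cut $[0,1]$ at every $\lfloor d/2\rfloor$-th interior knot. This gives at most $3\nu/d$ blocks $J=[a,b]$, each with fewer than $d/2$ interior knots. We treat the left halves of the blocks. The right halves are handled by reflection.

For $Y$ an integer power of two, let $h=Y/d$. A *class* is the set of non-knots $x$ in the left half of one block for which

$$1/(2h)<\rho(x)\le1/h.$$

Property 3 with $\ell=x-a$ shows that on a class

$$x-a\le C_1Y.\tag{A.8}$$

The intervals $[a+kh,a+(k+1)h)$ cut a class into *pieces*, each of mass at most one. Given $\delta\in(0,1)$, call a piece *solid* if its measure exceeds $\delta h$ and $\delta Y\le b-a$. There are at most $2\nu/\delta$ solid pieces.

*Step 2. For small $\delta$, the other pieces have little mass.* The classes with $\delta Y>b-a$ have mass at most $\delta d$ in each block, hence at most $3\delta\nu$ in all.

Fix $\eta\in(0,1)$ and write $\rho=\sum p_j$ as in Property 2. Let $I_j$ be the interval on which $p_j\ge\eta\sup p_j$. Log-concavity implies that $p_j$ has integral at most $\eta$ outside $I_j$. Put $\rho^*=\sum_j(\sup p_j)1_{I_j}$. This step function has at most $2\nu$ jumps, and $\int\rho^*\le\nu/\eta$. Outside a set of mass $2\eta\nu$ we have $\sum p_j1_{I_j}\ge\rho/2$, and therefore

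$$\eta\rho^*\le\rho\le2\rho^*.\tag{A.9}$$

Consider an interval $T$, within one half block, on which $\rho^*$ is constant. Its points satisfying (A.9) belong to at most $C(\eta)(1+\rho^*|T|)$ pieces. So at most $C(\eta)\nu$ pieces contain points satisfying (A.9). The pieces which are not solid thus have total mass at most $\{2\eta+3\delta+C(\eta)\delta\}\nu$. Fix $\delta$ so that this is at most $3\eta\nu$.

*Step 3. The solid pieces lie in $o(\nu)$ classes.* Suppose a class has $\Lambda_J(Y)<\epsilon$, where $\epsilon$ is small. Then no $t_i$ lies in $[\epsilon Y,Y/\epsilon]$. If the class contains $x\ge a+\delta h$, then (A.8) shows that $J'=[x-\delta h,b]$ has $\Lambda_{J'}(Y)\le2\epsilon$. Property 5 with $u=\delta$ gives $h\rho(x)\le1/2$ for $\epsilon=\epsilon(\delta)$ small and $d$ large. This contradicts the definition of the class. Hence every class with a solid piece has $\Lambda_J(Y)\ge\epsilon$.

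To count these classes, fix $\alpha\in(0,1)$. Let $r\ge0$ be the largest number such that $(a-r,a+r)$ contains at most $(1-\alpha)d$ knots. Every nonempty class has $Y\ge c(\alpha)r$. This follows from Property 3 if $x-a\le r/2$, and from (A.8) otherwise.

Consider the interior knots $\xi_k$ of $J$ with $t=\xi_k-a\ge r$. Except for the first $\alpha d+2$ of them, $[a-t,a+t]$ contains at least $d+1$ knots, so that

$$t\le\Delta_{k-d}\le2t.$$

Let $V_J$ be the sum of the terms of $\nu V$ with $i=k-d$, where $\xi_k$ is interior to $J$. Then the $t_i\ge r$ lie in at most $G_J=C(1+\alpha d+V_J)$ intervals of the form $[2^l,2^{l+1})$.

There are at most $2d$ numbers $t_i$. Group them by these intervals, with one more group for $t_i<r$. Subadditivity of the square root and Schwarz's inequality give

$$\sum_{Y\ge c(\alpha)r}\Lambda_J(Y)^{1/2}\le C(\alpha)\sqrt d+C\sqrt{dG_J}.$$

Since $\sum V_J\le\nu V$, the sum of this bound over all blocks is at most

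$$C(\alpha)\nu d^{-1/2}+C\nu(\alpha+V+1/d)^{1/2}.$$

Each class being counted contributes at least $\epsilon^{1/2}$. As $\alpha$ is arbitrary, their number is $o(\nu)$.

*Step 4. Conclusion.* There are finitely many pairs $\phi,\psi\in\mathcal F$ and a number $\tau>0$ with the following property for large $d$. If $h^{-1}\int W^2\le\tau$ for each pair over the interval defining a solid piece, then

$$\int_{\text{piece}}\|K_x-D(x,\cdot)\|^2dx\le\eta\delta.\tag{A.10}$$

Otherwise, rescaling a sequence of counterexamples to $[0,1]$ would contradict the Lemma and bounded convergence.

Apply Property 4 about the midpoint of $(a,a+\delta Y)\subset J$. By (A.8), only boundedly many solid pieces of each class violate the condition on $W$. By Step 3 the number of such pieces is $o(\nu)$. Adding (A.10) over the other solid pieces and using Step 2 gives $\limsup\mathcal E\le C\eta$. Thus $\mathcal E\to0$.

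The Lemma also gives $\rho_k\to\lambda>0$ almost everywhere. So the same argument applies when the integrand of (A.10) is replaced by

$$\rho(x)\,E\min\big(1,\,|\rho(x+U/\rho(x))/\rho(x)-1|\big).$$

This proves (a) of Theorem 2.

**Proof of sufficiency in Theorem 2(b):** By Curry and Schoenberg (1966), $dN_i/\Delta_i$ is the density of

$$T_i=\sum_{k=i}^{i+d}\xi_k\zeta_k\Big/\sum_{k=i}^{i+d}\zeta_k,\tag{A.11}$$

where the $\zeta_k$ are independent standard exponentials. Let $\bar\xi$ be the mean of these $d+1$ knots. By Lindeberg's theorem, $\kappa_i\to0$ when $\sum(\xi_k-\bar\xi)^2/\Delta_i^2\to\infty$.

Suppose this ratio is at most an integer $M$, and put $L=100M$. Fewer than $L$ of the knots are farther than $\Delta_i/10$ from $\bar\xi$. Hence

$$(\xi_{i+L}-\xi_i)+(\xi_{i+d}-\xi_{i+d-L})\ge\tfrac45\Delta_i.\tag{A.12}$$

Cut the indices into runs of a fixed length $L'$. Since $V\to0$, $\Delta_i$ varies by less than a factor of two on all but $o(\nu)$ runs. For $d\ge L+L'$, the sum of the left side of (A.12) over such a run is at most $2L\max\Delta_i$. So at most $5L$ of its indices satisfy (A.12). Letting $L'\to\infty$ and then $M\to\infty$ proves (b).

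**Proof of necessity in Theorems 1 and 2:** First fix $d$. Let $I(x)$ be the knot interval containing $x$. The set where $\rho(x)|I(x)|<1/2$ has mass at most $(m+1)/2\le\nu/2$. At every other $x$, $K_x$ is a polynomial of degree less than $d$ on an interval of length $1/(2\rho(x))$ containing $x$. Its squared distance there from $D(x,\cdot)$ is at least $c(d)\rho(x)$. Thus $\mathcal E\ge c(d)/2$, and $\mathcal E\to0$ requires $d\to\infty$.

Now suppose $d\to\infty$ and $V\ge3\gamma>0$ along a subsequence. Constants may depend on $\gamma$. After a reflection if necessary, at least $\gamma\nu$ indices $k$ satisfy $\Delta_{k-d}\ge e^\gamma\Delta_{k-d-1}$. Call these indices jumps. For a jump,

$$\xi_k-\xi_{k-1}\ge(1-e^{-\gamma})\Delta_{k-d}.\tag{A.13}$$

Assign $k$ to the block $J=[a,b]$ of Step 1 with $a<\xi_k\le b$, and put $Y_k=\xi_k-a\le\Delta_{k-d}$. By (A.13) the successive $Y_k$ in a block grow at least by the factor $e^\gamma$. Hence $\sum_k\Lambda_J(Y_k)\le Cd$ in each block.

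Discard the jumps with $\Lambda_J(Y_k)>M$, for a large constant $M$. Also discard the first $C\log d$ jumps in each block. At least $\gamma\nu/2$ jumps remain. If $k$ is one of them and $k_0$ is the first jump of its block, then

$$a-\xi_{k-d}\le\Delta_{k_0-d}\le CY_{k_0}\le Y_k/d.$$

Fix such a $k$, and scale so that $a=0$ and $Y_k=d$. Let $T=T_{k-d}$ as in (A.11). Its density is at most one, $ET\le M$, and

$$T\ge-1+d\,\zeta_k\Big/\sum\zeta_l\ge-1.\tag{A.14}$$

Its variance is at least $1/12$, so the standardized variable is bounded below by $-\sqrt{12}(M+1)$. Thus $\kappa_{k-d}\ge c$, and (b) of Theorem 2 fails.

Put $u_0=\max(1,M/\epsilon_0)$. By Property 5, away from the knots,

$$\rho(u)\le C(u^{-1/3}+e^{-cd}),\qquad u_0\le u\le\sqrt d.\tag{A.15}$$

By (A.14), $\Pr(T>u_0)\ge c$. By Markov's inequality, $\Pr(u_0<T\le u_1)\ge c$ for some constant $u_1$. Since $\rho\ge N_{k-d}^2/\|N_{k-d}\|^2$, there is a set $E_k\subset[u_0,u_1]$, of measure at least $c$, on which $c_2\le\rho\le C_2$. Shrink it so that its diameter is at most $1/C_2$ and its measure is at least a constant $3c_3$.

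In the original scale, $E_k$ lies in $J$ and $\rho$ is comparable to $d/Y_k$ on it. So the sets $E_k$ have bounded overlap, and their union has mass at least $c\nu$. For a large fixed $L$, (A.15) gives $\rho\le c_2/2$ almost everywhere on $[L,2L]$. Thus (a) of Theorem 2 fails.

It remains to bound $\mathcal E$ below. Let $x,x'\in E_k$ with $|x-x'|\ge c_3$, and put $\omega=\pi\rho(x)$, $\omega'=\pi\rho(x')$. Up to $O(1/L)$, the average over $y\in[L,2L]$ of

$$\{\sin\omega(x-y)-\sin\omega'(x'-y)\}^2$$

equals the average of $1-\cos\{\omega(x-x')+(\omega-\omega')(x'-y)\}$. This is bounded below independently of $L$. If $|\omega-\omega'|L$ is small, the reason is that $\pi c_2c_3\le|\omega(x-x')|\le\pi$. Otherwise the phase runs linearly through an interval whose length is bounded below.

On the other hand, $\sin\pi\rho(y)(x-y)$ and $\sin\pi\rho(y)(x'-y)$ differ by at most $C\rho(y)$, which is small by (A.15). Fix $L$ large. Then at least one of $x,x'$ satisfies

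$$\int_L^{2L}\{D(x,y)-D(y,x)\}^2dy\ge c.$$

So this inequality holds on a subset of $E_k$ of measure at least $2c_3$. Integrate over that subset, return to the original scale, and sum over $k$. Since $K$ is symmetric,

$$4\nu\mathcal E\ge\int_0^1\!\!\int_0^1\{D(x,y)-D(y,x)\}^2dx\,dy\ge c\nu.$$

**Proof of Theorem 3:** We have $n\int\operatorname{Var}\hat f_p=\int\rho f-\|Pf\|^2$, which is of exact order $\nu$. Also $|\int D(x,y)f(y)dy|\le C\log(2+\rho(x))$, and the square of this has integral $O(\sqrt\nu)$. Hence

$$n\int_0^1\operatorname{Var}(\hat f_p-\hat f_F)=\int_0^1\!\!\int_0^1(K-D)^2f(y)\,dx\,dy+o(\nu).$$

Part (a) now follows from Theorem 1.

For (b), put $s=K^w(x,\cdot)-K_x/w(x)$. The reproducing properties give $\int ws^2=\langle(1-w/w(x))K_x,s\rangle$. So $\|s\|\le C\|(w-w(x))K_x\|$. Since $\mathcal E\to0$ and $|D|\le1/|x-y|$, the integral of $K^2$ over $|x-y|>\delta$ is $o(\nu)$ for every $\delta>0$. Uniform continuity of $w$ completes the proof.

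**Proof of Theorem 4:** (a) Any $d+1$ consecutive supports have a common point $a$. On such a run, $u_i=\xi_{i+d}-a$ increases and $v_i=a-\xi_i$ decreases. Write $\Delta_i=M_i(1+\theta_i)$ with $M_i=\max(u_i,v_i)$. Then $M_i$ first decreases and then increases, while $\theta_i\in[0,1]$ does the opposite. The variation of $\log\Delta_i$ on the run is therefore at most $2\log(2H)+2$. At most $2\nu/d$ runs are needed.

(b) Let $G$ be the quantile function, extended by $0$ on the left and $1$ on the right. Write $\xi_i=G(U_{(i)})$ with uniform order statistics. We may assume $d/m\to s\in[0,\infty]$.

If $s=\infty$, all but $o(\nu)$ of the $\Delta_i$ equal one.

If $0<s<\infty$ and $i=\lfloor um\rfloor$, then for almost every $u\in(-s,1)$ both $\Delta_i$ and $\Delta_{i+1}$ tend in probability to $G(u+s)-G(u)>0$.

If $s=0$, choose $i$ at random from $1,\dots,m$. Then $U_{(i)}$ is uniform, and $G$ almost surely has a finite positive derivative there. Both $\Delta_i$ and $\Delta_{i+1}$ equal $G'(U_{(i)})(d/m)(1+o_P(1))$.

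In each case $EV\to0$. Theorem 1, applied along almost surely convergent subsequences, gives the result.

(c) With at most one exception, the $m$ ratios $\Delta_{i+1}/\Delta_i$ with $i\le m-d$ equal $q$. For the remaining indices $\Delta_i=1-\xi_i$, and $(1-q^{-k})/(1-q^{1-k})\le k/(k-1)$. Hence $\nu V=m\min(1,\log q)+O(\log d)$, and Theorem 1 applies.
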